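# A Short Convergence Proof for Probabilistic Atlas Estimation with Non-Vanishing Tissue Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Thirion and Allassonnière estimate a probabilistic atlas by a stochastic approximation EM algorithm with a Markov chain sampler and reprojections. Their main theorem states that the algorithm converges almost surely to the critical set of the posterior density, under the standing assumption that the simulated tissue counts never vanish. We give a short, self-contained proof under that assumption, with the maximization step taken to be the exact maximizer. The proof needs neither the Poisson equation nor geometric ergodicity. It also removes one step-size condition and the hypothesis that the critical set lies in a level set of the Lyapunov function. More precisely, convergence holds almost surely on the event that the averaged counts stay away from zero. An example shows that some restriction on the counts is necessary.

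**Keywords:** probabilistic atlas, stochastic approximation, EM algorithm, Metropolis-Hastings within Gibbs, Sard's theorem

## 1. Introduction

A probabilistic atlas describes a population of medical images by tissue probability maps and by the law of the deformations that carry these maps to each subject. In [1], Xu, Thirion and Allassonnière estimate both with the Stochastic Approximation EM (SAEM) algorithm coupled with Markov chain Monte Carlo (MCMC). Their main theoretical result [1, Theorem 3] is the almost sure convergence of this procedure, with reprojections, when the simulated tissue counts never vanish [1, Remark 4]. The difficulty is that the deformations are unbounded and are drawn from a Markov kernel that changes with the current estimate.

The existing proof rests on a chain of earlier works. In [2], a Lyapunov function for SAEM was identified and convergence was proved for exact simulation. In [3], MCMC simulation was allowed, but the hidden variables were confined to a compact set. In [4], stochastic approximation with reprojections was analysed through the solutions of the Poisson equation and their regularity in the parameter. In [5], these regularity conditions were weakened, and then verified for deformable templates through the geometric ergodicity of the sampler. The proof in [1] adapts this verification and refers to [5] for the remaining steps. Among later works, [6] allows discontinuous updates but still uses geometric ergodicity and the Poisson equation. The accessible account of adaptive MCMC in [7] concerns uniformly ergodic kernels, and the variant of SAEM in [8] replaces the Markov chain by importance sampling.

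In this paper, we replace this chain by three direct arguments.

1. A sweep of the sampler acts on the deformation by orthogonal projections plus noise. This bounds all its moments.
2. The bias of the sampler is small after a fixed number of sweeps. No rate is needed, because the covariance statistic computed by the algorithm controls the accumulated bias.
3. By Sard's theorem, every interval contains a band free of critical values, which the Lyapunov function cannot cross upwards once the noise is small. This gives both stability and convergence.

The third argument makes the level-set hypothesis of [1] unnecessary. Beyond elementary probability, the proof uses only Sard's theorem and Doob's maximal inequality.

The tools have precedents. The description of the Gaussian Gibbs sampler by projections is found in Amit [9]. Freezing the parameter for finitely many steps is the method of Roberts and Rosenthal [10]. Conditioning at a lag is the mixingale technique, used for adaptive MCMC in [11, 12]. The Lyapunov identity, which we prove again, and the use of Sard's theorem for SAEM come from [2]. Crossing arguments are classical in stochastic approximation [4, 13].

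Section 2 recalls the model. Section 3 describes the algorithm and states the results, and Section 4 discusses them. Appendix A contains the whole convergence proof. Appendix B, which that proof does not use, shows why the counts must be restricted.

## 2. The Observation Model

### 2.1. Statistical Model

We observe $n$ images $y_i=(y_i^j)_{j\in\Lambda}$ on a finite grid. Image $i$ has a hidden deformation vector $\beta_i\in\mathbb R^{3k_g}$ and hidden tissue labels $c_i^j\in\{1,\dots,K\}$. The template gives probability $\alpha_k^l>0$ to class $k$ at control point $l\in\{1,\dots,k_p\}$, with $\sum_k\alpha_k^l=1$. Let $\ell_i^j$ be the control point nearest to voxel $j$ after deformation by $\beta_i$. We only use that $\ell_i^j$ is a measurable function of $\beta_i$. The model is

$$
\beta_i\sim\mathcal N(0,\Gamma),\qquad 
\mathbb P(c_i^j=k\mid\beta)=\alpha_k^{\ell_i^j},\qquad 
y_i^j\mid c,\beta\sim\mathcal N\big(\mu_{c_i^j},\sigma^2_{c_i^j}\big),
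\tag{2.1}
$$

with conditional independence at each level.

We write $z=(c,\beta)\in\mathcal Z=\{1,\dots,K\}^{n|\Lambda|}\times\mathbb R^D$, where $D=3k_gn$. The measure $dz$ is the product of counting and Lebesgue measures.

### 2.2. Bayesian Model

The parameter $\theta=(\alpha,\mu,\sigma^2,\Gamma)$ has a prior density proportional to

$$
\Big(|\Gamma|^{-1/2}e^{-\langle\Gamma^{-1},\Gamma^0\rangle/2}\Big)^{a_g}\ \prod_{k=1}^K\Big(\sigma_k^{-1}e^{-\sigma_0^2/(2\sigma_k^2)}\Big)^{a_p},
\tag{2.2}
$$

where $a_g,a_p,\sigma_0>0$ and $\Gamma^0\succ0$. The prior on the means is flat, as in the update for the means in [1]. The data are fixed throughout, and $q$ denotes the joint and conditional densities of the model.

## 3. Estimation Algorithm using Stochastic Approximation EM

### 3.1. Model factorization

The sufficient statistic $S(z)$ has components

$$
S^{(r)}_k=\sum_{i,j}\mathbf 1_{c_i^j=k}\,(y_i^j)^r\quad(r=0,1,2),\qquad 
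S^{(3)}=\sum_i\beta_i\beta_i^T,\qquad 
S^{(4)}_{k,l}=\sum_{i,j}\mathbf 1_{c_i^j=k,\ \ell_i^j=l}.
$$

All of them except $S^{(3)}$ take finitely many values. We have $\log q(y,z,\theta)=L(S(z),\theta)$, where, up to an additive constant,

$$
\begin{aligned}
L(s,\theta)={}&-\tfrac12\Big[(n+a_g)\log|\Gamma|+\langle\Gamma^{-1},s^{(3)}+a_g\Gamma^0\rangle\Big]+\sum_{k,l}s^{(4)}_{k,l}\log\alpha_k^l\\
&-\tfrac12\sum_k\Big[(s^{(0)}_k+a_p)\log\sigma_k^2+Q_k(s,\mu_k)/\sigma_k^2\Big],\\
Q_k(s,\mu)={}&s^{(2)}_k-2\mu s^{(1)}_k+\mu^2s^{(0)}_k+a_p\sigma_0^2 .
\end{aligned}
$$

Let $\chi(s)=\min_{k,l}\min\big(s^{(0)}_k,s^{(4)}_{k,l}\big)$ be the *smallest count*. On the open convex set

$$
\mathcal S=\Big\{s:\ \chi(s)>0,\quad s^{(3)}+a_g\Gamma^0\succ0,\quad \min_\mu Q_k(s,\mu)>0\ \text{ for all }k\Big\},
$$

the function $L(s,\cdot)$ has a unique maximizer $\hat\theta(s)$. It is smooth in $s$ and is given by

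$$
\hat\Gamma=\frac{s^{(3)}+a_g\Gamma^0}{n+a_g},\qquad 
\hat\mu_k=\frac{s^{(1)}_k}{s^{(0)}_k},\qquad 
\hat\sigma_k^2=\frac{Q_k(s,\hat\mu_k)}{s^{(0)}_k+a_p},\qquad 
\hat\alpha_k^l=\frac{s^{(4)}_{k,l}}{\sum_{k'}s^{(4)}_{k',l}}.
\tag{3.1}
$$

**Remark 1.** Where a displayed formula of [1] disagrees with the definition it implements, we follow the definition. This concerns $S^{(4)}$, the sign of the proposal mean, and $\hat\theta$, which the proof in [1] also requires to be the maximizer.

In [1, (4.4)], the denominator of $\hat\Gamma$ is $n|\Lambda|+a_g$, which amounts to a change of hyper-parameters. The empirical variance there is weighted by $n$ instead of $s_k^{(0)}$. That expression is not the maximizer, and we do not treat it.

Finally, the condition on $Q_k$ in $\mathcal S$ is needed for $\hat\sigma_k^2>0$. To impose also $s^{(1)}_k,s^{(2)}_k>0$, as in [1], it suffices to include these coordinates in the minimum defining $\chi$.

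### 3.2. Estimation Algorithm

We use the reprojection scheme of [4, 5], to which [1] refers. Fix positive sequences $(\Delta_m)$ and $(\varepsilon_m)$ and a non-empty compact set $\mathcal Z_0\subset\mathcal Z$. Fix also non-empty compact sets $\mathcal K_\kappa\subset\operatorname{int}\mathcal K_{\kappa+1}$, $\kappa\ge0$, whose union is $\mathcal S$.

The algorithm is a succession of *runs*. Run $\kappa=0,1,\dots$ starts at a step-size index $\zeta\ge\kappa$ from a point $(z_\zeta,s_\zeta)\in\mathcal Z_0\times\mathcal K_0$. The index and the point may depend on the past in any measurable way, which covers the rules of [4, 5]. For $m\ge\zeta$, the run repeats three steps.

**Step 1: Simulation.** Draw $z_{m+1}\sim\Pi_{s_m}(z_m,\cdot)$. The kernel $\Pi_s$ updates each scalar coordinate of $z$ once, in a fixed order, using $\theta=\hat\theta(s)$.

- A coordinate of $\beta$ is proposed from its conditional law given the others under $\mathcal N(0,\Gamma)^{\otimes n}$. It is accepted with probability $1\wedge q(c\mid\beta',\theta)/q(c\mid\beta,\theta)$.
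- A label $c_i^j$ is proposed from $(\alpha_k^{\ell_i^j})_k$. It is accepted with probability $1\wedge q(y\mid c',\theta)/q(y\mid c,\theta)$.

These are Metropolis-Hastings moves for $\pi_s(dz)=q(z\mid y,\hat\theta(s))\,dz$, so $\pi_s\Pi_s=\pi_s$.

**Step 2: Stochastic approximation.** Set $\bar s_{m+1}=s_m+\Delta_m\big(S(z_{m+1})-s_m\big)$.

**Step 3: Maximization or reprojection.** If $\bar s_{m+1}\in\mathcal K_\kappa$ and $|\bar s_{m+1}-s_m|\le\varepsilon_m$, set $s_{m+1}=\bar s_{m+1}$ and $\theta_{m+1}=\hat\theta(s_{m+1})$. Otherwise run $\kappa$ ends and run $\kappa+1$ starts.

### 3.3. Convergence analysis

**Definition 1.** *The mean field, the Lyapunov function and the critical set are*

$$
h(s)=\int S\,d\pi_s-s,\qquad 
w(s)=-\log\int q(y,z,\hat\theta(s))\,dz,\qquad 
\mathcal L=\{s\in\mathcal S:\langle\nabla w(s),h(s)\rangle=0\}.
$$

*We denote by $E$ the event that $\chi$ is bounded away from zero over all the iterates of all the runs.*

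**Theorem 1 (Convergence).** *Assume that $(\Delta_m)$ is non-increasing, that $\varepsilon_m\to0$, and that for some $p\ge1$*

$$
\sum_m\Delta_m=\infty,\qquad \sum_m\big\{\Delta_m^2+(\Delta_m/\varepsilon_m)^p\big\}<\infty .
$$

*Then, almost surely on $E$, there are finitely many reprojections and $d(s_m,\mathcal L)\to0$. In particular, if the simulated counts $S_k^{(0)}$ and $S^{(4)}_{k,l}$ never vanish, then $d(s_m,\mathcal L)\to0$ almost surely.*

The proof is in Appendix A. The last assertion contains [1, Theorem 3] under its standing assumption [1, Remark 4]. That theorem also assumes $\mathcal L\subset\{w<M_0\}$ and $\sum\Delta_m\varepsilon_m^a<\infty$ for some $a\in(0,1)$, and it concludes for some choice of the initial compact sets. Here these two hypotheses are absent, and $\mathcal Z_0$ and $\mathcal K_0$ are arbitrary.

The standing assumption does not follow from the model: for $K\ge2$, each sweep empties a class with positive probability. This is why we state the theorem on $E$, which allows the simulated counts to vanish as long as their averages stay away from zero. The restriction cannot simply be deleted.

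**Proposition 1.** *Let $n=|\Lambda|=k_p=1$, $K=2$, $\Delta_m=(m+2)^{-2/3}$ and $\varepsilon_m=(m+2)^{-1/2}$. The level-set and step-size hypotheses of [1, Theorem 3] hold. However, for any compact sets and restart rule, the iterates of the algorithm of Section 3.2 converge to $\mathcal L$ with probability zero.*

**Remark 2.** A small change of prior makes the convergence unconditional. Multiply (2.2) by $\prod_{k,l}\alpha_k^l\,\mathcal N(y^\circ;\mu_k,\sigma_k^2)$ for a fixed gray level $y^\circ$. This adds to $S$ one fictitious voxel for each pair $(k,l)$, so every count is at least one, and Appendix A applies unchanged. Appendix A also applies with a Gaussian prior on the means, provided the maximizer $\hat\theta$ remains smooth on $\mathcal S$.

## 4. Conclusion and discussion

With an exact maximization step and counts that stay away from zero, the convergence of the atlas estimation algorithm has a direct proof. The covariance update does much of the work. It prevents the natural norm on deformations from growing quickly, and it records the weighted sum of the squared deformations, which controls the bias of the sampler. As in [1], the conclusion concerns the critical set. It gives no rate and does not assert that the limit points are maxima.

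## A. Proof of Theorem 1

We use two classical results.

- *Sard's theorem* [14]: the critical values of a $C^\infty$ real function on an open subset of a Euclidean space form a Lebesgue-null set.
- *Doob's inequality*: a square-integrable martingale satisfies $\mathbb E\sup_mM_m^2\le4\sup_m\mathbb EM_m^2$.

Put $f=\langle\nabla w,h\rangle$ and $V(z)=1+|\beta|^2$, so that $|S|\le CV$. For probability measures, write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. The constant $C$ may change from line to line.

### A.1. The Lyapunov function

**Lemma 1.**

*(i) The functions $w$ and $h$ are $C^\infty$, and every moment of $V$ under $\pi_s$ is locally bounded in $s$. Moreover, $f\le0$ and $\mathcal L=\{\nabla w=0\}$.*

*(ii) Let $\mathcal A$ be the closed convex hull of $\mathcal K_0\cup S(\mathcal Z)$. For $\chi_0>0$ and $M\in\mathbb R$, the set $\{s\in\mathcal A:\chi(s)\ge\chi_0,\ w(s)\le M\}$ is a compact subset of $\mathcal S$.*

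**Proof.** (i) The density $q(y,z,\hat\theta(s))$ is a Gaussian density in $\beta$ times one of finitely many smooth positive functions of $s$, selected by $z$. This gives the moment bounds and justifies differentiation under the integral sign to any order.

The function $\Psi(s)=\max_\theta L(s,\theta)$ is smooth, and it is convex because $L$ is affine in $s$. The affine function $L(\cdot,\hat\theta(s))$ lies below $\Psi$ and touches it at $s$, so it is the tangent at $s$. Hence

$$
w(s)=-\Psi(s)-\log\int e^{\langle\nabla\Psi(s),\,S(z)-s\rangle}dz,\qquad\text{and so}\qquad \nabla w=-(\nabla^2\Psi)h .
$$

Since $\nabla^2\Psi\succeq0$, we get $f=-h^T(\nabla^2\Psi)h\le0$, with equality exactly when $\nabla w=0$.

(ii) For some $\lambda>0$, the following conditions hold on $\mathcal K_0\cup S(\mathcal Z)$:

- all coordinates outside $s^{(3)}$ are at most $1/\lambda$ in absolute value;
- $s^{(3)}+a_g\Gamma^0\succeq\lambda I$;
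- $Q_k(s,\mu)\ge\lambda$ for all $k$ and $\mu$.

They are closed and convex, so they hold on $\mathcal A$. Thus the closed set $\mathcal A\cap\{\chi\ge\chi_0\}$ lies in $\mathcal S$, and it remains to bound $s^{(3)}$.

In $q(y,z,\theta)$, the factors involving $\sigma_k$ have product at most $C\sigma_k^{-t}e^{-a_p\sigma_0^2/(2\sigma_k^2)}$, with $t>0$ in a finite set. This is bounded. Integrating out the law of $z$ gives $e^{-w}\le C|\hat\Gamma|^{-a_g/2}$. So $w\le M$ bounds the determinant of $\hat\Gamma$. As its eigenvalues are bounded below, $\hat\Gamma$ is bounded. ∎

### A.2. The sampler

Fix a convex compact set $\mathcal C$ with $\mathcal K_0\subset\mathcal C\subset\mathcal S$. A *confined run* starts at an index $\zeta$ from a point of $\mathcal Z_0\times\mathcal K_0$ and never ends. It performs Steps 1 and 2, then sets $s_{m+1}=\bar s_{m+1}$ if $\bar s_{m+1}\in\mathcal C$, and $s_{m+1}=s_m$ otherwise. Let

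$$
\tau=\inf\{m\ge\zeta:\bar s_{m+1}\notin\mathcal C\}.
$$

Lemmas 2 to 5 concern confined runs, and their constants depend neither on $\zeta$ nor on the starting point. We write $\mathcal F_m$ for the history up to index $m$, $\beta_m$ for the deformation part of $z_m$, and $V_m=V(z_m)$. Then

$$
|s_{m+1}-s_m|\le|\bar s_{m+1}-s_m|\le C\Delta_mV_{m+1}.
\tag{A.1}
$$

**Lemma 2.**

*(i) For each $r\ge1$, there are $C$ and $\rho<1$ such that $\mathbb E[V_{m+j}^r\mid\mathcal F_m]\le C(1+\rho^jV_m^r)$ for all $m\ge\zeta$ and $j\ge0$. In particular, $\sup_m\mathbb EV_m^r\le C$.*

*(ii) For each bounded $B\subset\mathcal Z$, there are $\gamma\in(0,1)$ and a probability measure $\nu_*$ such that $\Pi_s(z,\cdot)\ge\gamma\nu_*$ for all $z\in B$ and $s\in\mathcal C$.*

*(iii) For $s,s'\in\mathcal C$, we have $\|\Pi_s(z,\cdot)-\Pi_{s'}(z,\cdot)\|\le C|s-s'|V(z)$.*

**Proof.** Every acceptance probability and every label proposal probability belongs to a finite list of positive Lipschitz functions of $s\in\mathcal C$. The choice in the list depends only on the current and proposed states. Let $\delta>0$ be a common lower bound for these functions.

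(i) Let $R_s$ be the precision matrix of $\mathcal N(0,\hat\Gamma(s))^{\otimes n}$, and put $|\beta|_s^2=\beta^TR_s\beta$. Number the basis vectors $e_1,\dots,e_D$ in the order of the sweep. The proposal at coordinate $t$ is

$$
\beta'=P_t\beta+G_t\,\frac{e_t}{|e_t|_s},\qquad P_t\beta=\beta-\frac{(R_s\beta)_t}{(R_s)_{tt}}\,e_t,\qquad G_t\sim\mathcal N(0,1).
$$

Here $P_t$ is the orthogonal projection, for $|\cdot|_s$, onto the hyperplane orthogonal to $e_t$. A vector whose norm is preserved by $P_D\cdots P_1$ is fixed by each $P_t$, and is therefore zero. By compactness, this product has norm at most some $\rho_0<1$ for all $s\in\mathcal C$.

Decide the acceptances with independent uniform variables $U_t$. Put $A=\rho_0$ if all $U_t\le\delta$, in which case all $D$ proposals are accepted, and $A=1$ otherwise. Put $\Xi=\sum_t|G_t|$. Since projections do not increase norms,

$$
|\beta_{m+1}|_{s_m}\le A_{m+1}|\beta_m|_{s_m}+\Xi_{m+1},
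$$

where $(A_{m+1},\Xi_{m+1})$ is a copy of $(A,\Xi)$ independent of $\mathcal F_m$.

By (3.1), $\hat\Gamma(s_{m+1})\succeq(1-\Delta_m)\hat\Gamma(s_m)$. Hence $|\cdot|_{s_{m+1}}\le\lambda_m|\cdot|_{s_m}$, with $\lambda_m=(1-\Delta_m)^{-1/2}$ when $\Delta_m\le1/2$. For the finitely many other indices, compactness of $\mathcal C$ gives a constant $\lambda_m$.

Let $x_j$ be the $L^{2r}$ norm of $|\beta_{m+j}|_{s_{m+j}}$ given $\mathcal F_m$. Minkowski's inequality yields

$$
x_{j+1}\le\lambda_{m+j}\big(\|A\|_{2r}\,x_j+\|\Xi\|_{2r}\big).
$$

Since $\|A\|_{2r}<1$ and $\lambda_m\to1$, we obtain $x_j\le C(1+\rho^jx_0)$ for some $\rho<1$. The norms $|\cdot|_s$, $s\in\mathcal C$, are uniformly equivalent to $|\cdot|$, and (i) follows.

(ii) Each deformation update dominates $\delta$ times its Gaussian proposal. Each label update gives probability at least $\delta^2$ to every class. So $\Pi_s(z,dz')$ dominates $dz'$ times a constant multiple of a product of $D$ Gaussian densities. This product is positive and continuous in $(s,\beta,\beta')$. It is therefore bounded below for $s\in\mathcal C$, $z\in B$ and $|\beta'|\le1$.

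(iii) The Gaussian proposals for $s$ and $s'$ have means within $C|s-s'||\beta|$ of each other. Their variances are bounded below and differ by at most $C|s-s'|$. Together with the Lipschitz property noted at the start, this proves the bound for a single update. Each update multiplies the expectation of $V$ by at most a constant. Replacing $s$ by $s'$ in one update at a time proves the bound for the sweep. ∎

### A.3. Averaging

Fix $g\in C^\infty(\mathcal S)$ and put

$$
F_s(z)=\langle\nabla g(s),\,S(z)-s-h(s)\rangle,\qquad \xi_m=F_{s_m}(z_{m+1}).
$$

For $s,s'\in\mathcal C$, we have $\int F_s\,d\pi_s=0$, $|F_s|\le CV$ and $|F_s-F_{s'}|\le C|s-s'|V$.

**Lemma 3.** *For each $\eta>0$, there are $N$ and $m_0$ such that $\big|\mathbb E[\xi_{m+N}\mid\mathcal F_m]\big|\le\eta V_m$ for all $m\ge\max(m_0,\zeta)$.*

**Proof.** By Lemma 2(i), the left side is at most $C_1(1+\rho^NV_m)$. For large $N$, this settles the case $V_m\ge2C_1/\eta$.

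Now condition on $\mathcal F_m$ and suppose $V_m<2C_1/\eta$. Constants below may depend on $\eta$. Write $s=s_m$, let $\nu_j$ be the conditional law of $z_{m+j}$, and put $d_j=\|\nu_j-\pi_s\|$. The second moments of $V$ under $\pi_s$ and under all the $\nu_j$ are uniformly bounded. By (A.1), Lemma 2(iii) and the Cauchy-Schwarz inequality,

$$
\|\nu_{j+1}-\nu_j\Pi_s\|\le Cj\Delta_m .
$$

Given $\omega>0$, the moment bound provides a fixed bounded set $B$ of mass at least $1-\omega$ under all these laws. Take $\gamma$ and $\nu_*$ from Lemma 2(ii).

The positive and negative parts of $\nu_j-\pi_s$ have mass $d_j$ and are dominated by $\nu_j$ and $\pi_s$ respectively. So each gives $B$ mass at least $d_j-\omega$. Their images under $\Pi_s$ both dominate $\gamma(d_j-\omega)_+\nu_*$, and this common part cancels. Therefore

$$
d_{j+1}\le d_j-\gamma(d_j-\omega)+Cj\Delta_m,
\qquad\text{whence}\qquad 
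d_{N+1}\le\omega+(1-\gamma)^N+CN^2\Delta_m .
$$

Using (A.1) and the Cauchy-Schwarz inequality again,

$$
\big|\mathbb E[\xi_{m+N}\mid\mathcal F_m]\big|
\le\Big|\int F_s\,d(\nu_{N+1}-\pi_s)\Big|+CN\Delta_m
\le C\sqrt{d_{N+1}}+CN\Delta_m .
$$

Here $C$ does not depend on $\omega$, $N$ or $m$. Choose $\omega$ small, then $N$ large, then $m_0$ large, so that the right side is at most $\eta\le\eta V_m$. ∎

Write $T_{a,b}=\sum_{m=a}^{b-1}\Delta_m$.

**Lemma 4.** *For $\eta>0$ and $j\ge\zeta$, let $\Omega_j(g,\eta)$ be the event that*

$$
\Big|g(s_b)-g(s_a)-\sum_{m=a}^{b-1}\Delta_m\langle\nabla g(s_m),h(s_m)\rangle\Big|\le\eta\,(1+T_{a,b})
\tag{A.2}
$$

*for all integers $a,b$ with $j\le a\le b\le\tau$. Then $\mathbb P(\Omega_j(g,\eta))\to1$ as $j\to\infty$, uniformly in $\zeta\le j$ and in the starting point.*

**Proof.** For $m<\tau$, the trace of the covariance update reads

$$
\Delta_m|\beta_{m+1}|^2=\operatorname{tr}s^{(3)}_{m+1}-\operatorname{tr}s^{(3)}_m+\Delta_m\operatorname{tr}s^{(3)}_m .
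$$

Summing gives, with $C_2$ depending only on $\mathcal C$,

$$
\sum_{m=a}^{b-1}\Delta_mV_{m+1}\le C_2(1+T_{a,b})\qquad(\zeta\le a\le b\le\tau).
\tag{A.3}
$$

Take $N$ and $m_0$ from Lemma 3 with tolerance $\eta/(4C_2)$. Let $j\ge m_0$ be so large that $(N+1)\Delta_j\le1$. By Taylor's formula and (A.1), the left side of (A.2) is at most

$$
\Big|\sum_{m=a}^{b-1}\Delta_m\xi_m\Big|+C\sum_{m\ge j}\Delta_m^2V_{m+1}^2 .
$$

The last series has expectation $O(\sum_{m\ge j}\Delta_m^2)$. The terms with $m\le j+N$ contribute at most $\sum_{m=j}^{j+N}\Delta_m|\xi_m|$, which has expectation $O(\Delta_j)$. For $m>j+N$, write

$$
\xi_m=\xi'_m+\xi''_m,\qquad \xi''_m=\mathbb E[\xi_m\mid\mathcal F_{m-N}].
$$

Along each residue class modulo $N+1$, the $\xi_m'$ are martingale differences with bounded second moments. By Doob's inequality, the supremum over $a,b$ of their contribution has expectation $O\big((\sum_{m\ge j}\Delta_m^2)^{1/2}\big)$. By Markov's inequality, these three contributions total at most $\eta/2$, for all $a,b$ at once, with probability tending to one uniformly.

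It remains to bound the $\xi''_m$. Use Lemma 3, the inequality $\Delta_m\le\Delta_{m-N-1}$, and (A.3) with the indices shifted by $N+1$. Summing over $a\le m<b$ with $m>j+N$,

$$
\sum\Delta_m|\xi''_m|\le\frac{\eta}{4C_2}\sum\Delta_{m-N-1}V_{m-N}
\le\frac\eta4\big(1+(N+1)\Delta_j+T_{a,b}\big)\le\frac\eta2(1+T_{a,b}).\qquad∎
$$

### A.4. Stability and convergence

**Lemma 5.** *Every non-empty open interval contains numbers $u<v$ for which some $\eta>0$ has the following property. On $\Omega_j(w,\eta)$, if $\Delta_j\le1$, there are no indices $j\le a<b\le\tau$ with $w(s_a)\le u$ and $w(s_b)\ge v$.*

**Proof.** The set $w(\mathcal L\cap\mathcal C)$ is compact. It is null by Lemma 1(i) and Sard's theorem. Choose $[u,v]$ in the given interval and disjoint from this set. By compactness, there is $\eta\in(0,(v-u)/2)$ such that $f\le-\eta$ on $\mathcal C\cap\{u\le w\le v\}$.

Suppose such indices exist, and take $b-a$ minimal. Then $f(s_m)\le-\eta$ for $a<m<b$, while $f(s_a)\le0$. By (A.2),

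$$
v-u\le\eta+\sum_{m=a}^{b-1}\Delta_m\big(f(s_m)+\eta\big)\le2\eta,
$$

which is a contradiction. ∎

We now return to the algorithm. We study each run conditionally on its start, and compare it with the confined run that has the same start and the same random inputs.

**There are finitely many reprojections on $E$.** Fix $0<\chi_0\le\min_{\mathcal K_0}\chi$ and put $M=\max_{\mathcal K_0}w$. By Lemma 1(ii), the set

$$
\mathcal D=\{s\in\mathcal A:\chi(s)\ge\chi_0,\ w(s)\le M+1\}\supset\mathcal K_0
$$

is compact in $\mathcal S$. Choose $\mathcal C$ to contain its closed $r_0$-neighbourhood for some $r_0>0$. Take $u,v,\eta$ from Lemma 5 for the interval $(M,M+1)$. Let $\kappa$ be so large that $\mathcal C\subset\mathcal K_\kappa$, and that $\Delta_m\le1$ and $\varepsilon_m\le r_0$ for all $m\ge\kappa$.

For the confined version of run $\kappa$, (A.1), Lemma 2(i) and Markov's inequality give

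$$
\mathbb P\big(\exists\,m\ge\zeta:\ |\bar s_{m+1}-s_m|>\varepsilon_m\big)\le C\sum_{m\ge\kappa}(\Delta_m/\varepsilon_m)^p .
$$

So, with probability tending to one as $\kappa\to\infty$, no such jump occurs and $\Omega_\zeta(w,\eta)$ holds. On this event the true and confined runs agree up to index $\tau$. For $m\le\tau$, we have $s_m\in\mathcal A$ by convexity and $w(s_m)<v$ by Lemma 5.

If the true run also keeps $\chi\ge\chi_0$, then $s_m\in\mathcal D$ for $m\le\tau$. A finite $\tau$ would put $\bar s_{\tau+1}$ within $r_0$ of $\mathcal D$, hence in $\mathcal C$, contrary to the definition of $\tau$. So the run never ends. We have shown that

$$
\mathbb P(\text{run }\kappa\text{ starts, keeps }\chi\ge\chi_0,\text{ and ends})\longrightarrow0 .
$$

The event that every run ends and that $\chi\ge\chi_0$ throughout is contained in each of these events, so it is null. Letting $\chi_0\downarrow0$ along a sequence proves the claim.

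**A run that never ends converges to $\mathcal L$.** Fix $\kappa$ and let $\mathcal C$ be the convex hull of $\mathcal K_\kappa$. If run $\kappa$ never ends, it equals its confined version and $\tau=\infty$. Apply Lemma 4 to $w$ and to the coordinate functions, with $\eta$ rational. Almost surely, for each of these functions and each $\eta>0$, (A.2) holds for all sufficiently large $a$ and all $b\ge a$.

If $\liminf w(s_m)<\limsup w(s_m)$, Lemma 5 applied to the interval between them gives a contradiction. So $w(s_m)$ converges.

Suppose that $s_a\to s_*\notin\mathcal L$ along a subsequence. Put $H=\max_{\mathcal C}|h|$, and choose $T>0$ such that $f\le f(s_*)/2<0$ on the ball of radius $(H+1)T$ around $s_*$. Let $b$ be the first index with $T_{a,b}\ge T$. It exists because $\sum\Delta_m=\infty$, and $T_{a,b}\to T$.

By (A.2) for the coordinates, $\max_{a\le m\le b}|s_m-s_a|\le HT+o(1)$, so these iterates eventually lie in the ball. By (A.2) for $w$,

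$$
w(s_b)-w(s_a)\le Tf(s_*)/2+o(1),
$$

which contradicts the convergence of $w(s_m)$. Thus every limit point lies in $\mathcal L$. Since $\mathcal C$ is compact, $d(s_m,\mathcal L)\to0$.

**Non-vanishing counts imply $E$.** Counts that do not vanish are at least one. As $\chi$ is concave, $\chi(\bar s_{m+1})\ge\min(\chi(s_m),1)$ whenever $\Delta_m\le1$. Since run $\kappa$ starts at an index at least $\kappa$, only finitely many iterations in total use a step larger than one. Every iterate lies in $\mathcal S$ and every run starts in $\mathcal K_0$, so $E$ holds. This completes the proof of Theorem 1. ∎

## B. Proof of Proposition 1

The step-size conditions of [1] hold with $a=3/4$ and $p=7$. The observed likelihood is $\sum_{k=1}^2\alpha_k\,\mathcal N(y;\mu_k,\sigma_k^2)$. By (3.1), $\hat\theta$ is a submersion, so it maps $\mathcal L$ to critical points of the posterior density.

At such a point, the derivatives in $\mu$ give $\mu_k=y$, and the derivative in $\alpha$ then gives $\sigma_1=\sigma_2$. The remaining derivatives give $\sigma_k^2=a_p\sigma_0^2/(\alpha_k+a_p)$ and $\Gamma=\Gamma^0$. Hence $\alpha_1=\alpha_2=1/2$, and the critical parameter is unique. So $w$ is constant on $\mathcal L$, and $x=s^{(4)}_{1,1}-s^{(4)}_{2,1}$ vanishes there.

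For some $\lambda>0$, the inequalities $s^{(4)}_{1,1}+s^{(4)}_{2,1}\ge\lambda$ and $s^{(0)}_k\ge\lambda s^{(4)}_{k,1}$ hold on $\mathcal K_0\cup S(\mathcal Z)$, hence for all iterates. Convergence to $\mathcal L$ therefore implies $E$. By Theorem 1, it suffices to show that

$$
G=\{\text{run }\kappa\text{ never ends and }x_m\to0\}
$$

is null for each $\kappa$. We use a standard argument for unstable equilibria, in the manner of [15]. Note that $x_{m+1}=x_m+\Delta_m(Y_{m+1}-x_m)$, where $Y=1$ for label 1 and $Y=-1$ for label 2.

**An auxiliary chain.** The label updates involve neither $\beta$ nor $s^{(3)}$, which we discard. The statistic $S$ then takes two values, and the line through them is parametrized by $x$. Consider the chain on this line, without reprojections, started at a large index $m$ with $|x_m|<1$. On the line,

$$
\hat\alpha_1=\frac{1+x}{2},\qquad\hat\mu_k=y,\qquad\hat\sigma_k^2=\frac{a_p\sigma_0^2}{\hat\alpha_k+a_p}.
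$$

If $x_i\ge0$, a proposal of label 1 is always accepted, so $\mathbb E[Y_{i+1}\mid\mathcal F_i]\ge x_i$. By symmetry, $x_i\,\mathbb E[x_{i+1}-x_i\mid\mathcal F_i]\ge0$ in all cases. Thus $|x_i|$ is a submartingale with increments bounded by $2\Delta_i$.

Put $r=\sum_{i\ge m}\Delta_i^2$, with $m$ so large that $8\sqrt r\le1/2$. Let $T$ be the first $i\ge m$ with $|x_i|\ge8\sqrt r$, and put $P_0=\mathbb P(T=\infty,\ x_i\to0)$. If $T=m$, then $P_0=0$. Otherwise $|x_{i\wedge T}|\le10\sqrt r$, and $\mathbb E[x_{i+1}^2-x_i^2\mid\mathcal F_i]\ge\Delta_i^2/4$ for $i<T$. Hence

$$
rP_0/4\le\lim_i\mathbb E\,x_{i\wedge T}^2\le100\,r\,(1-P_0).
$$

In both cases $1-P_0\ge1/401$.

Given $T<\infty$, Kolmogorov's maximal inequality for the martingale part of $|x_i|$ bounds the probability of a later fall to $4\sqrt r$ by $4r/(16r)=1/4$. The auxiliary chain therefore fails to converge to zero with probability at least $c_0=3/1604$.

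**Comparison with the run.** The difference between $s_i$ and the point of the line with the same value of $x$ is multiplied by $1-\Delta_i$ at each step. These differences are therefore summable. The label transition probabilities are Lipschitz in $s$ near $\mathcal K_\kappa$.

Consequently, from index $m$ on, the run can be coupled with the auxiliary chain started from $(x_m,Y_m)$ so that their labels agree while the run lasts, except with conditional probability $o(1)$. This gives $\mathbb P(G\mid\mathcal F_m)\le1-c_0+o(1)$. By Lévy's zero-one law, the left side tends almost surely to $\mathbf 1_G$. Hence $\mathbb P(G)=0$. ∎
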